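\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the Hidden Symmetries of Strongly Polarizing Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Ar{\i}kan's transform over a finite Abelian group $G$, the symmetries of a channel restrict its polarization levels, and they can leave only two. We prove a converse for positive channels, i.e., discrete memoryless channels with no zero transition probability. Let $W$ be positive, symmetric under negation, and not periodic in its input. Its hidden symmetries are its symmetries when its posteriors do not factor. In general, they are the automorphisms that map the factors of $W$ isomorphically onto each other. We show that $W$ has a chain of polarization levels from $\{0\}$ to $G$ in which each step is generated by one orbit of hidden symmetries. Two-level polarization therefore requires a single orbit to generate $G$. For positive non-periodic channels that are not symmetric under negation, the same holds with the hidden symmetries of $W^-$. As an application, no positive automorphic-symmetric channel of non-zero capacity over $\Z_q$ polarizes to two levels, unless $q$ is a prime power or a product of two primes.
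\end{abstract}

\section{Introduction}

Ar{\i}kan's transform turns copies of a binary-input channel into synthetic channels, almost all of which are nearly perfect or nearly useless \cite{Arikan}. The same happens over a group of prime order \cite{STA}. Over a general finite Abelian group $G$, a synthetic channel may instead reveal its input modulo a subgroup \cite{ParkBarg,SahebiPradhan,NT}. The subgroups that occur are the polarization levels of the channel. They have been determined for some erasure-like channels \cite{NT,SIF}. The related question of when two binary-input channels have nested sets of good indices was studied in \cite{RSH}.

Nasser \cite{Nasser} showed that the levels of an automorphic-symmetric channel are characteristic subgroups. Over $\F_p^r$, such a channel strongly polarizes: it has no levels other than $\{0\}$ and $G$. In this paper, we ask whether a channel over a non-cyclic group can strongly polarize with no symmetry behind it.

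For positive channels we show that it cannot, provided that symmetry is understood factor by factor and, if the channel is not symmetric under negation, is looked for in $W^-$. More generally, for positive non-periodic channels, the orbits of these hidden symmetries can be ordered so that every initial segment generates a level. No genericity is assumed. The resulting condition for strong polarization is necessary but not sufficient, and it can fail for channels that are not positive.

The main difficulty is exact ties. Gaps between Bhattacharyya parameters produce levels, so we must show that a tie which survives all polarization steps comes from an isomorphism. We do this by turning the tie into an exponential Diophantine equation and applying a theorem of Laurent \cite{Laurent}.

Section \ref{secPre} contains the definitions. In Section \ref{secLev}, we describe the levels through Bhattacharyya parameters. In Sections \ref{secInd} and \ref{secSharp}, we construct synthetic channels that have many posteriors and no new symmetries. In Section \ref{secTies}, we break the ties. In Section \ref{secMain}, we prove the main theorems. We also deduce that the $q$-symmetric channel over $\Z_q$, when positive and not useless, does not strongly polarize if $q$ is neither a prime power nor a product of two primes. For these $q$, this answers the question at the end of \cite{Nasser} in the negative.

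\section{Preliminaries}
\label{secPre}

Groups are finite and Abelian, output alphabets are finite, and $q\geq 2$ is the size of the input group $G$. The input $X$ is uniform and $Y$ is the output. The symmetric capacity is $I(W)=I(X;Y)$, and $\mathsf{H}$ denotes entropy. The polar transforms are
$$W^-(y_1,y_2|u_1)=\frac1q\sum_{u_2}W(y_1|u_1+u_2)W(y_2|u_2),\qquad W^+(y_1,y_2,u_1|u_2)=\frac1qW(y_1|u_1+u_2)W(y_2|u_2).$$
For a word $s$ over $\{-,+\}$, we obtain $W^s$ by applying its letters from left to right. We write $+^l$ and $-^m$ for runs of equal letters, and we always put $n=2^l$ and $N=2^m$.

As in \cite{Nasser}, $W$ is \emph{$\delta$-determined} by a subgroup $H$ if both $I(X;Y)$ and $I(X\bmod H;Y)$ differ from $\log|G/H|$ by less than $\delta$. We use two known facts.
\begin{itemize}
\item[(P1)] For every $\delta>0$, the fraction of $s\in\{-,+\}^j$ for which $W^s$ is $\delta$-determined by some subgroup tends to $1$ as $j\to\infty$ \cite[Theorem 6]{NT}.
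\item[(P2)] With $\delta_0=\frac13\log2$, no channel is $\delta_0$-determined by two different subgroups \cite[Proposition 4]{Nasser}.
\end{itemize}

\begin{definition}
A subgroup $H$ is a \emph{level} of $W$ if there is $c>0$ such that, for every $\delta>0$ and all large $j$, the channel $W^s$ is $\delta$-determined by $H$ for a fraction at least $c$ of the words $s\in\{-,+\}^j$. The channel $W$ \emph{strongly polarizes} if (P1) holds with only the subgroups $\{0\}$ and $G$.
\end{definition}

A level of $W^s$ is a level of $W$. By (P2), a strongly polarizing channel has no levels other than $\{0\}$ and $G$.

Let $T$ be uniform in $G$ and independent of $(X,Y)$. The \emph{posterior law} $\mu_W$ is the law of the random probability vector $P(x)=\mathbb{P}(X=x+T\mid Y,T)$. We call the points of its support the \emph{posteriors} of $W$, and we write $\E_W$ for the expectation under $\mu_W$. This law is the Blackwell measure \cite{GR}, made shift-invariant. Identifying shifted posteriors does not affect polarization, as observed in \cite{GYB}.

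Let $P_1,P_2,\ldots$ be independent with law $\mu_W$, and put $\check P(x)=P(-x)$. It follows from the definitions that $\mu_{W^-}$ is the law of the convolution $P_1*\check P_2$, and that
\begin{equation}
\label{eqPlus}
\E_{W^{+^l}}\,\xi(P)=q^{n-1}\,\E\,\xi(P_1P_2\cdots P_n)
\end{equation}
for every function $\xi$ that is positively homogeneous of degree one. The product here is pointwise.

We write the character group $\widehat G$ additively and put $\widehat G^*=\widehat G\setminus\{0\}$. Define
$$a_\psi(P)=\sum_xP(x)\psi(x),\qquad F_\psi(W)=\E_W|a_\psi|^2,\qquad Z_d(W)=\E_W\sum_x\sqrt{P(x)P(x+d)}.$$
The Bhattacharyya parameters $Z_d$ are standard \cite{STA,ParkBarg,SahebiPradhan}, and Fourier coefficients of posteriors were used in \cite{NTF}. We have
$$Z_d(W^{+^l})=Z_d(W)^n,\qquad F_\psi(W^{-^m})=F_\psi(W)^N.$$

\begin{definition}
An \emph{isomorphism} from $W$ to $W'$ is an isomorphism of the input groups that carries $\mu_W$ to $\mu_{W'}$. A \emph{symmetry} of $W$ is an isomorphism from $W$ to itself.
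\end{definition}

An isomorphism from $W$ to $W'$ is also one from $W^s$ to $W'^s$. A channel is automorphic-symmetric \cite{Nasser} if for every automorphism $f$ there is a permutation $\pi_f$ of the outputs with $W(\pi_f(y)|f(x))=W(y|x)$. Every automorphism is then a symmetry.

\begin{definition}
A channel $W$ is \emph{positive} if $W(y|x)>0$ for all $x,y$. It is \emph{even} if $x\mapsto-x$ is a symmetry. It is \emph{reduced} if there is no $d\neq0$ with $W(y|x+d)=W(y|x)$ for all $x,y$. It is \emph{regular} if it has all three properties.
\end{definition}

Both transforms preserve each of these properties. For the third one, note that a period of $P^2$ or of $P*\check P$ is a period of $P$. The channel $W^-$ is always even, and so is every channel over $\F_2^r$. A regular channel has $0<Z_d<1$ for all $d\neq0$.

A decomposition $G=G_1\oplus\cdots\oplus G_t$ into non-zero subgroups \emph{splits} $W$ if every posterior is the product of its marginals on the $G_i$. The \emph{factor} $W_i$ is then the channel from the $i$-th component of $X$ to $Y$. The same decomposition splits $W^s$, and the $i$-th factor of $W^s$ has the posterior law of $W_i^s$. The factors of a regular channel are regular. We call $W$ \emph{indecomposable} if it has no splitting with $t\geq2$. By splitting repeatedly, we obtain a splitting whose factors are indecomposable. We fix one for each channel.

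\begin{definition}
A \emph{hidden symmetry} of $W$ is an automorphism of $G$ that permutes the $G_i$ and whose restrictions $G_i\to G_j$ are isomorphisms from $W_i$ to $W_j$. Hidden symmetries form a group $\Gamma(W)$, which acts on $\Omega=\bigcup_i(G_i\setminus\{0\})$.
\end{definition}

If $W$ is indecomposable, then $\Gamma(W)$ is its group of symmetries and $\Omega=G\setminus\{0\}$. In general, $d\in G_i$ and $d'\in G_j$ lie in one orbit if and only if some isomorphism from $W_i$ to $W_j$ sends $d$ to $d'$.

\section{Levels and Bhattacharyya Parameters}
\label{secLev}

For a subgroup $H$, let $D_H(W)=\mathsf{H}(X\bmod H|Y)+I(X;Y|X\bmod H)$. This is the expectation of a continuous non-negative function of $P$ that vanishes exactly at the uniform distributions on the cosets of $H$. The next proof uses a martingale inequality that is familiar from multiple-access polarization \cite{STY,NT}.

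\begin{lemma}
\label{lemNear}
If $D_H(W)\leq\delta_0/2$, then $H$ is a level of $W$.
\end{lemma}
\begin{proof}
We have $D_H=2\,\mathsf{H}(X\bmod H|Y)-\mathsf{H}(X|Y)+\log|H|$. By the chain rule, averaging over $W^-$ and $W^+$ preserves $\mathsf{H}(X|Y)$ and does not increase $\mathsf{H}(X\bmod H|Y)$. Markov's inequality then gives $D_H(W^s)<\delta_0$ for at least half of the words of each length. These channels are $\delta_0$-determined by $H$. By (P1) and (P2), for every $\delta\leq\delta_0$, all but a vanishing fraction of them are $\delta$-determined by $H$.
\end{proof}

\begin{proposition}
\label{propLevels}
Let $W$ be regular. A subgroup is a level of $W$ if and only if it is generated by $\{d:Z_d(W^s)>t\}$ for some word $s$ and some $0<t<1$.
\end{proposition}
\begin{proof}
If $W^s$ is $\delta$-determined by $H$, then $D_H(W^s)<3\delta$. For small $\delta$, this implies that $Z_d(W^s)>\frac12$ exactly when $d\in H$.

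Conversely, let $V=W^s$ and let $H$ be generated by $\{d:Z_d(V)>t\}$. We first show that
\begin{equation}
\label{eqChernoff}
1-F_\psi(V^{+^l})\geq Z_d(V)^{n+o(n)}\qquad\text{whenever }\psi(d)\neq1.
\end{equation}
Put $c=1-\cos(2\pi/q)$ and let $A$ range over the cosets of $\ker\psi$. Since $x$ and $x+d$ never lie in the same coset,
$$1-|a_\psi(P)|^2\geq c\Big(1-\max_AP(A)\Big)\geq\frac c2\sum_x\min\{P(x),P(x+d)\}.$$
By \eqref{eqPlus}, the expectation of the last sum under $V^{+^l}$ is $\sum\min\{Q_0^{\otimes n},Q_d^{\otimes n}\}$, where $Q_x(P)=qP(x)\mu_V(P)$. By Chernoff's theorem \cite{Chernoff}, its $n$-th root tends to $\min_{0\leq\lambda\leq1}\sum Q_0^{1-\lambda}Q_d^\lambda$. This function of $\lambda$ is convex, and it is symmetric about $\frac12$ because $V$ is even. Its minimum is therefore $Z_d(V)$, which proves \eqref{eqChernoff}.

Choose $u\in(t,1)$ below all the values $Z_d(V)$ that exceed $t$. Choose $m$ with $u^{-n}\leq N<2u^{-n}$, and let $l\to\infty$. For $V^{+^l}$, the most likely input is wrong modulo $H$ with probability at most $\sum_{d\notin H}Z_d(V)^n\leq qt^n$. The input of $V^{+^l-^m}$ is a signed sum of $N$ such inputs, so it can be found modulo $H$ with error probability at most $Nqt^n\to0$.

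If $\psi$ is non-trivial on $H$, then $\psi(d)\neq1$ for some $d$ with $Z_d(V)>u$, and \eqref{eqChernoff} gives $F_\psi(V^{+^l})^N\to0$. Thus the posterior of $V^{+^l-^m}$ becomes both $H$-periodic and concentrated on one coset. Hence $D_H(V^{+^l-^m})\to0$, and Lemma \ref{lemNear} applies.
\end{proof}

\section{Indecomposable Channels}
\label{secInd}

\begin{definition}
The \emph{spectrum} $S(V)$ of a positive channel $V$ is the set of $\psi\in\widehat G^*$ that occur in the Fourier expansion of $\ln P$ for some posterior $P$. It is \emph{full} if it equals $\widehat G^*$.
\end{definition}

We have $S(V)=-S(V)$. The channel is reduced exactly when $S(V)$ generates $\widehat G$. A decomposition $\bigoplus G_i$ splits $V$ exactly when $S(V)\subseteq\bigcup\widehat G_i$.

For $S=S(V)$, let $\mathcal{L}_S$ be the space of real functions spanned by $S\cup\{0\}$, taken modulo constants. Let $\mathcal{E}_S$ be the family of probability vectors whose logarithms lie in $\mathcal{L}_S$. By shift-invariance, the logarithms of the posteriors span $\mathcal{L}_S$. For $1\leq\rho\leq q$, let $\mathcal{G}_\rho(V)\subseteq\mathcal{E}_S$ be the set of normalized products of $j$ posteriors, over all $j\equiv\rho\pmod q$.

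\begin{lemma}
\label{lemGrid}
If $2^l\equiv\rho\pmod q$, then the posteriors of $V^{+^l}$ lie in $\mathcal{G}_\rho(V)$, and they include any given finite subset of $\mathcal{G}_\rho(V)$ once $l$ is large. The logarithms of the elements of $\mathcal{G}_\rho(V)$ contain a translate of a full-rank lattice of $\mathcal{L}_S$.
\end{lemma}
\begin{proof}
The product of the $q$ shifts of a posterior is constant, so a product can be lengthened by any multiple of $q$. Together with \eqref{eqPlus}, this gives the first claim. For the same reason, $P^{-q}$ is proportional to a product of $q(q-1)$ posteriors. Choose posteriors $P_i$ whose logarithms form a basis of $\mathcal{L}_S$. Then $\mathcal{G}_\rho(V)$ contains the normalizations of $P_1^\rho\prod_iP_i^{qj_i}$ for all integers $j_i$.
\end{proof}

\begin{lemma}
\label{lemFamily}
If $S$ generates $\widehat G$ and $\mathcal{E}_S$ is closed under convolution, then $S\cup\{0\}$ is a union of subgroups whose direct sum is $\widehat G$.
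\end{lemma}
\begin{proof}
Write $P\propto e^h$ with $h=\sum_{\psi\in S}h_\psi\overline\psi$. By analyticity, we may treat the $h_\psi$ as independent small complex variables. For $\psi\in S$ we have $a_\psi=h_\psi+O(|h|^2)$, so $z=(a_\psi)_{\psi\in S}$ is a system of local coordinates. Every $a_\chi$ is a power series $\Theta_\chi(z)$. Closure under convolution gives $\Theta_\chi(zz')=\Theta_\chi(z)\Theta_\chi(z')$. By comparing coefficients, we see that $\Theta_\chi$ is either zero or a monomial with coefficient $1$.

For $\phi,\phi'\in S$, write $\phi\sim\phi'$ if $\phi+\phi'\in S\cup\{0\}$. If $\phi\not\sim\phi'$, then the quadratic part of $\Theta_{\phi+\phi'}$ contains $z_\phi z_{\phi'}$, and so
\begin{equation}
\label{eqIndep}
a_{\phi+\phi'}=a_\phi a_{\phi'}.
\end{equation}
When $h$ moves in the direction $\psi\in S$, the derivative of $a_\chi$ is $a_{\chi+\psi}-a_\chi a_\psi$. Differentiating \eqref{eqIndep} therefore gives
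$$a_{\phi+\phi'+\psi}=a_{\phi+\psi}a_{\phi'}+a_\phi a_{\phi'+\psi}-a_\phi a_{\phi'}a_\psi.$$
If $\phi\sim\psi$ and $\phi'\sim\psi$, then the first two terms have degree at most two in $z$. The series $\Theta_{\phi+\phi'+\psi}$ then has a negative coefficient, which is impossible. Hence $\phi\sim\psi$ and $\phi'\sim\psi$ imply $\phi\sim\phi'$. Since $\phi\sim-\phi$, the relation $\sim$ is an equivalence relation.

If $\phi\sim\psi$ and $\phi+\psi\neq0$, then $\phi+\psi\sim-\psi\sim\psi$. Each class, together with $0$, is thus a subgroup. By \eqref{eqIndep}, the mixed second derivatives of $\ln\sum_xe^{h(x)}$ between different classes vanish. This means that the classes, evaluated at a uniform $x$, are independent random vectors. The sum of the subgroups is therefore direct.
\end{proof}

\begin{lemma}
\label{lemGrow}
Let $V$ be regular and indecomposable. For all large $l$, we have $S(V^{+^l-})\supseteq S(V)$, and the inclusion is strict unless $S(V)$ is full. In particular, $V^{+^l-}$ is indecomposable.
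\end{lemma}
\begin{proof}
Let $S=S(V)$, and let $S'$ be the set of non-trivial characters that occur in $\ln(P*\check Q)$ for some $P,Q\in\mathcal{E}_S$.

Fix $\chi\in S'$ and consider the Fourier coefficient of $\ln(P*\check Q)$ at $\chi$ as a function on $\mathcal{L}_S^2$. Along any line, the derivatives of its real and imaginary parts are ratios of real exponential sums. By Rolle's theorem, the function has finitely many zeros on the line or vanishes on all of it. If it vanished on a translated lattice of full rank, then applying this to one basis direction at a time would show that it vanishes everywhere. By Lemma \ref{lemGrid}, we conclude that $S(V^{+^l-})=S'$ for all large $l$.

The vector $Q\propto\exp(t\sum_{\psi\in S}\psi)$ tends to the point mass at $0$ as $t\to\infty$. Hence $S\subseteq S'$. If $S=S'$, then $\mathcal{E}_S$ is closed under convolution. Lemma \ref{lemFamily} and indecomposability then show that $S$ is full.
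\end{proof}

\section{Sharp Posteriors}
\label{secSharp}

From now on, we fix a finitely generated field $K\subset\mathbb{C}$ that contains the transition probabilities and the character values of the finitely many channels from which we start. It then contains the Fourier coefficients of all posteriors of their factors and synthetic channels. The roots of unity in $K$ form a finite group, say of order $\omega$. Choose $0<\eta<\frac14$ so that a ratio of two numbers within $2\eta$ of $1$ is never an $\omega$-th root of unity other than $1$. For $k\in\Z^{\widehat G^*}$, write $a^k=\prod_\psi a_\psi^{k_\psi}$.

\begin{definition}
A probability vector $P$ is \emph{sharp} if $\sum_xP(x)^2>1-\eta$. It is then \emph{centered} if its maximum is at $0$. Two channels $V,V'$ on the same group are \emph{twins} if there is $b\in\Z^{\widehat G^*}$ such that $\mu_{V'}(P)=|a(P)^b|\,\mu_V(P)$ for all sharp $P$.
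\end{definition}

\begin{lemma}
\label{lemRoots}
Let $P$ and $P'$ be posteriors on groups $G$ and $G'$ of equal size, with $P$ sharp and centered. Let $\pi$ be a bijection between the sets of non-trivial characters. If every ratio $a_{\pi\psi}(P')/a_\psi(P)$ is a root of unity, then $P'$ is sharp, and all these ratios equal $1$ once $P'$ is shifted to be centered.
\end{lemma}
\begin{proof}
Parseval's identity shows that $P'$ is sharp. The Fourier coefficients of a centered sharp vector are within $2\eta$ of $1$. After centering, the ratios are still roots of unity in $K$, so they equal $1$.
\end{proof}

\begin{lemma}
\label{lemTwins}
Let $U,U'$ be regular channels on $G$ with $\mu_U\neq\mu_{U'}$. For all large $l$, the channels $U^{+^l}$ and $U'^{+^l}$ are not twins, and $U^{+^l-}$ and $U'^{+^l-}$ have different posterior laws.
\end{lemma}
\begin{proof}
Suppose that $U^{+^l}$ and $U'^{+^l}$ are twins, with exponent $b_l$, for infinitely many $l$. We may assume that $2^l\equiv\rho\pmod q$ for all these $l$. Let $\Sigma$ be the span of the vectors $(\ln|a_\psi(P)|)_\psi$ over the sharp $P\in\mathcal{G}_\rho(U)$, and fix finitely many such $P$ that span it. For large $l$, they are posteriors of both channels. By \eqref{eqPlus}, their masses lie between $e^{-O(n)}$ and $1$. Hence the functional $v\mapsto b_l\cdot v$ has norm $O(n)$ on $\Sigma$. It follows that the two posterior laws agree up to a factor $1+O(1/n)$ on the set where $1-\sum_xP(x)^2\leq n^{-2}$.

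Let $\zeta<1$ be the largest of the values $Z_d(U)$ and $Z_d(U')$ with $d\neq0$. Since $1-\sum_xP(x)^2\leq\sum_{d\neq0}\sum_x\sqrt{P(x)P(x+d)}$, the complement of the above set has mass at most $qn^2\zeta^n$ under both laws. For a probability vector $\alpha$ on $G$, put
$$\xi_\alpha(P)=\sum_x\prod_gP(x+g)^{\alpha_g}\in(0,1].$$
By \eqref{eqPlus}, its expectation under $U^{+^l}$ is $(\E_U\xi_\alpha)^n$. Therefore,
$$(\E_{U'}\xi_\alpha)^n=(1+O(1/n))(\E_U\xi_\alpha)^n+O(n^2\zeta^n).$$
If $\alpha_0$ is close to $1$, then both expectations exceed $\zeta$, and so they are equal. But
$$\E_U\xi_\alpha=q\,\E_U\Big[P(0)\prod_{g\neq0}\big(P(g)/P(0)\big)^{\alpha_g}\Big]$$
is a finite exponential sum in $(\alpha_g)_{g\neq0}$, and its values on an open set determine $\mu_U$. This contradiction proves the first claim.

For the second claim, let $\nu$ be the law of $(a_\psi^\omega)_{\psi\in\widehat G^*}$ under $U^{+^l}$, restricted to the posteriors with no vanishing Fourier coefficient. Define $\nu'$ in the same way. Since the channels are even, the corresponding measures after one minus step are $\nu*\nu$ and $\nu'*\nu'$, where the convolution is multiplicative. The $\omega$-th powers in $K\setminus\{0\}$ form a torsion-free group, and the real group algebra of a torsion-free Abelian group has no zero divisors. Hence $\nu*\nu=\nu'*\nu'$ implies $\nu=\nu'$. By Lemma \ref{lemRoots}, $U^{+^l}$ and $U'^{+^l}$ would then be twins with $b=0$.
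\end{proof}

We write $\mathbf{1}_g$ for the point mass at $g$.

\begin{definition}
A regular channel is \emph{rich} if it satisfies the following conditions.
\begin{itemize}
\item[(R1)] If $k\in\Z^{\widehat G^*}$ and $a(P)^k=1$ for all centered sharp posteriors $P$, then $k=0$.
\item[(R2)] For every $g\neq0$, there is a centered sharp posterior $(1-\epsilon)\mathbf{1}_0+\epsilon Q$ with $\epsilon>0$, where $Q(0)=0$ and $Q$ is sharp with its maximum at $g$.
\end{itemize}
\end{definition}

For $g\neq0$, define the linear form $w_g(x)=\sum_{\psi\in\widehat G^*}x_\psi(1-\psi(g))$. If all these forms vanish at $x$, then $\sum_\psi x_\psi\psi$ is constant, and so $x=0$. They are therefore a basis of the linear forms on $\mathbb{C}^{\widehat G^*}$.

\begin{lemma}
\label{lemRich}
If $U$ is regular with full spectrum, then $U^{+^l}$ is rich for all large $l$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemGrid}, it is enough to find finitely many witnesses in each $\mathcal{G}_\rho(U)$. Modulo constants, every real function on $G$ is within a bounded distance of the logarithm of an element of $\mathcal{G}_\rho(U)$. Given $g\neq0$, apply this to the function equal to $0$ at $0$, to $-j$ at $g$, and to $-2j$ elsewhere. We obtain vectors $P_j=(1-\epsilon_j)\mathbf{1}_0+\epsilon_jQ_j$ with $Q_j(0)=0$, $\epsilon_j\to0$ and $Q_j\to\mathbf{1}_g$. This gives (R2).

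Given $k\neq0$, choose $g$ with $w_g(k)\neq0$. Then $a(P_j)^k=1-\epsilon_j(w_g(k)+o(1))$. For large $j$, this number is not one of the finitely many roots of unity in $K$. Thus, as long as a finite set of centered sharp vectors satisfies a non-zero relation $a^k=1$, we can add one vector and lower the rank of the group of relations. This gives (R1).
\end{proof}

\section{Ties Between Bhattacharyya Parameters}
\label{secTies}

Let $\Lambda=\{k\in\Z^{\widehat G^*}:\sum_\psi k_\psi\psi=0\text{ in }\widehat G\}$, and let $\Lambda^+$ be the set of its non-zero non-negative vectors. Put $|k|=\sum_\psi k_\psi$, $k!=\prod_\psi k_\psi!$ and $M_V(k)=\E_Va^k$.

\begin{lemma}
\label{lemSeries}
Let $V$ be regular and let $d\neq0$. For all large $m$, we have the absolutely convergent expansion
\begin{equation}
\label{eqSeries}
Z_d(V^{-^m})=1+\sum_{k\in\Lambda^+}c_d(k)\,|M_V(k)|^N,\qquad c_d(k)=\frac{(-1)^{|k|-1}(|k|-2)!}{4\pi\,k!}\,J_d(k),
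\end{equation}
where
$$J_d(k)=\int_0^1\frac{1-\gamma(t)}{(t(1-t))^{3/2}}\,dt,\qquad \gamma(t)=\prod_\psi\big(1-t+t\,\overline{\psi(d)}\big)^{k_\psi}.$$
For every $\beta>0$, only finitely many $k$ have $|M_V(k)|\geq\beta$. If $k=Rx+O(1)$, where $x$ has positive entries and $R\to\infty$, then
\begin{equation}
\label{eqAsym}
J_d(k)/\sqrt R\longrightarrow4\sqrt\pi\,\re\sqrt{w_d(x)}.
\end{equation}
\end{lemma}
\begin{proof}
By positivity, there is $\theta<1$ such that $|a_\psi|\leq\theta$ for all posteriors of $V$ and all $\psi\neq0$. Hence $|M_V(k)|\leq\theta^{|k|}$. The channel $V^{-^m}$ has $|a_\psi|\leq\theta^N$, and its moments are $|M_V(k)|^N$ for $m\geq1$. When $q\theta^N<1$, we may insert $qP(x)=1+\sum_{\psi\neq0}a_\psi\overline{\psi(x)}$ in the definition of $Z_d$ and expand both square roots.

Summing over $x$ removes the monomials $a^k$ with $k\notin\Lambda$. For $k\in\Lambda^+$, list its characters with multiplicity as $\psi_1,\ldots,\psi_r$. The $j$-th derivative of $\sqrt{1+u}$ at $0$ is $(-1)^j\Gamma(j-\frac12)/\Gamma(-\frac12)$, where $\Gamma$ is here Euler's function. With $\mathrm{B}$ the beta function, the coefficient of $a^k$ is therefore
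$$\frac{(-1)^r(r-2)!}{4\pi\,k!}\sum_{A\subseteq\{1,\ldots,r\}}\mathrm{B}\big(r-|A|+z,|A|+z\big)\prod_{i\in A}\overline{\psi_i(d)},\qquad z=-\tfrac12.$$
For $\re z>0$, the sum equals $\mathrm{B}(z,z)-\int_0^1(1-\gamma(t))(t(1-t))^{z-1}dt$. Since $\gamma(0)=\gamma(1)=1$, the integral is analytic for $\re z>-1$. Also $\mathrm{B}(-\frac12,-\frac12)=0$. This proves \eqref{eqSeries}.

Finally, $\gamma(1-t)=\overline{\gamma(t)}$ and $|1-\gamma(t)|\leq\min\{2,2|k|t\}$. Substitute $t=u/R$ on $[0,\frac12]$. Dominated convergence and the formula $\int_0^\infty(1-e^{-uw})u^{-3/2}du=2\sqrt{\pi w}$ for $\re w>0$ give \eqref{eqAsym}.
\end{proof}

Laurent \cite{Laurent} proved that a subvariety of $(\mathbb{C}^\times)^j$ meets a finitely generated subgroup in a finite union of cosets of subgroups. We use the following immediate consequence.
\begin{itemize}
\item[(L)] Let $\alpha_1,\ldots,\alpha_j$ be homomorphisms from a finitely generated Abelian group to $\mathbb{C}^\times$, and let $c_1,\ldots,c_j\in\mathbb{C}$. The solutions of $\sum_ic_i\alpha_i(k)=0$ form a finite union of cosets of subgroups.
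\end{itemize}

\begin{proposition}
\label{propTies}
Let $U_1,U_2$ be regular channels with full spectra on groups $G_1,G_2$, and let $d_1\in G_1$ and $d_2\in G_2$ be non-zero. Assume that no isomorphism from $U_1$ to $U_2$ sends $d_1$ to $d_2$. Then, for every large $l$,
$$Z_{d_1}\big(U_1^{+^l-^m}\big)\neq Z_{d_2}\big(U_2^{+^l-^m}\big)\qquad\text{for all but finitely many }m.$$
\end{proposition}
\begin{proof}
Put $V_\sigma=U_\sigma^{+^l}$ for $\sigma\in\{1,2\}$, and write $\mu_\sigma$, $M_\sigma$ and $\Lambda_\sigma$ for its posterior law, moments and lattice. We keep the two labels distinct even if the channels coincide. By Lemmas \ref{lemTwins} and \ref{lemRich}, for large $l$ both channels are rich and the following holds:
\begin{itemize}
\item[($*$)] If identifying $G_\sigma$ with $G_\tau$ by a group isomorphism makes $V_\sigma$ and $V_\tau$ twins, then it is an isomorphism from $U_\sigma$ to $U_\tau$. Here $\sigma=\tau$ is allowed.
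\end{itemize}

Suppose that the two parameters are equal for infinitely many $m$. Then, for every $\beta>0$,
\begin{equation}
\label{eqLevelSet}
\sum_{k\in\Lambda_1^+:\,|M_1(k)|=\beta}c_{d_1}(k)=\sum_{k\in\Lambda_2^+:\,|M_2(k)|=\beta}c_{d_2}(k),
\end{equation}
since otherwise the largest $\beta$ violating this would dominate the difference of the two series \eqref{eqSeries}.

If both groups have order $2$, then $c_{d_\sigma}(k)<0$ and $M_\sigma(2)>M_\sigma(4)>\cdots>0$. So \eqref{eqLevelSet} gives $M_1=M_2$ and $\mu_1=\mu_2$, and ($*$) contradicts the hypothesis. We may thus assume that $q=|G_1|\geq|G_2|$ and $q\geq3$.

\emph{Step 1: The terms of \eqref{eqLevelSet} lie on finitely many affine graphs.}
For a set $T$ of non-trivial characters, let $M_\sigma^T(k)=\sum_P\mu_\sigma(P)a(P)^k$, where the sum is over the posteriors with $a_\psi(P)\neq0$ for all $\psi\in T$. This is defined for all $k\in\Z^T$, and it equals $M_\sigma(k)$ when $k$ is non-negative with support $T$. We write $M^*_\sigma$ when $T$ consists of all non-trivial characters. Apply (L) to each of the finitely many equations
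\begin{equation}
\label{eqDioph}
M_1^*(k)=\pm M_\sigma^T(k'),\qquad (k,k')\in\Lambda_1\times(\Lambda_\sigma\cap\Z^T).
\end{equation}
Consider a coset $(k_0,k_0')+\Delta$ of solutions such that the projection of $\Delta$ to $\Lambda_1$ has finite index. On this coset, \eqref{eqDioph} is a linear relation between homomorphisms $\Delta\to\mathbb{C}^\times$, and distinct homomorphisms are linearly independent.

Let $P$ be a centered sharp posterior of $V_1$. By Lemma \ref{lemRoots}, the only terms on the left that give the homomorphism $(k,k')\mapsto a(P)^k$ are the shifts of $P$. Their total coefficient is $q\mu_1(P)a(P)^{k_0}\neq0$. Hence $a(P)^k=a(P')^{k'}$ on $\Delta$ for some posterior $P'$ of $V_\sigma$. By (R1), $(k,0)\in\Delta$ implies $k=0$. Therefore,
$$q-1\leq\operatorname{rank}\Delta\leq|T|\leq q-1.$$
So $|G_\sigma|=q$, the set $T$ consists of all non-trivial characters, and the coset is the graph of an invertible affine map over a coset of finite index in $\Lambda_1$.

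The remaining cosets project into finitely many proper affine subspaces. The zeros of $M_1^*$ also lie in finitely many such subspaces, by (L) and the same non-vanishing of coefficients.

Choose a subgroup $\Lambda'\subseteq\Lambda_1$ of finite index on which each of the affine maps is defined either everywhere or nowhere. Let $k\mapsto L_jk+b_j$, with label $\sigma(j)$, be the distinct labeled maps defined on $\Lambda'$. Choose an open convex cone $C$ of positive vectors on which every coordinate of every $L_jx$ has a constant non-zero sign. Discard the indices $j$ for which some coordinate is negative.

Now let $x\in C\cap\Lambda'$ avoid a suitable finite set of hyperplanes, let $R$ be a large integer, and put $\beta=|M_1(Rx)|>0$. The terms of \eqref{eqLevelSet} are then indexed, without repetition, by the vectors
$$k_j=RL_jx+b_j,$$
where $k_j$ appears on the side $\sigma(j)$. There is at least one term, namely $Rx$ on the left.

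\emph{Step 2: The dominant terms differ by permutations.}
Put $\Phi(x)=|x|\ln|x|-\sum_\psi x_\psi\ln x_\psi$. By Stirling's formula,
$$\ln\frac{(|k_j|-2)!}{k_j!}=R\,\Phi(L_jx)+O(\ln R).$$
Shrink $C$ so that any two of the homogeneous analytic functions $\Phi(L_jx)$ are identical or strictly ordered on $C$. Call $j$ \emph{dominant} if its function is the largest, and fix a dominant index $i$.

The Hessian of $\Phi$ is $\sum_\ell(d\ell)^2/\ell$, where $\ell$ ranges over the linear forms $|x|$ and $-x_\psi$. Since $q\geq3$, no two of these forms are proportional. They can therefore be read off from the poles of the Hessian, and $|x|$ is the only one that is positive on positive vectors. It follows that, for every dominant $j$, the map $L_jL_i^{-1}$ is a bijection $\pi$ of the coordinates.

\emph{Step 3: These permutations are isomorphisms of channels.}
For dominant $j$ we have, with a fixed sign,
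\begin{equation}
\label{eqMatch}
M^*_{\sigma(i)}(L_ik+b_i)=\pm M^*_{\sigma(j)}(L_jk+b_j)\qquad\text{for all }k\in\Lambda'.
\end{equation}
As in Step 1, the term of a centered sharp posterior $P$ of $V_{\sigma(i)}$ cannot cancel on the left, so it is matched on the right. By Lemma \ref{lemRoots}, $V_{\sigma(j)}$ has a centered sharp posterior $P'$ with $a_{\pi\psi}(P')=a_\psi(P)$ for all $\psi$.

Take $P=(1-\epsilon)\mathbf{1}_0+\epsilon Q$ as in (R2), for a given $g\neq0$. Fourier inversion gives $P'(0)=P(0)$. Hence $P'=(1-\epsilon)\mathbf{1}_0+\epsilon Q'$ for a probability vector $Q'$ with $a_{\pi\psi}(Q')=a_\psi(Q)$. So $Q'$ is sharp. Let $f(g)$ be the position of its maximum, and put $f(0)=0$. The choice of $\eta$ gives
$$(\pi\psi)(f(g))=\psi(g)\qquad\text{for all }\psi\text{ and }g.$$
Since characters separate points, $f$ is a group isomorphism, and it induces $\pi$.

Identify $G_{\sigma(j)}$ with $G_{\sigma(i)}$ by $f$, so that $L_j=L_i$. Comparing the sharp terms on the two sides of \eqref{eqMatch} gives
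$$\mu_{\sigma(i)}(P)\,a(P)^{b_i}=\pm\mu_{\sigma(j)}(P)\,a(P)^{b_j}$$
for all centered sharp $P$. The two channels are thus twins. By ($*$), $f$ is an isomorphism from $U_{\sigma(i)}$ to $U_{\sigma(j)}$, and so the two posterior laws agree. Then $a(P)^{2(b_i-b_j)}=1$ for all centered sharp posteriors, and (R1) gives $b_i=b_j$.

\emph{Step 4: One of these isomorphisms matches $d_1$ with $d_2$.}
After these identifications, all dominant $k_j$ equal $k_i$. Let $g_j\in G_{\sigma(i)}$ be the element identified with $d_{\sigma(j)}$. Divide \eqref{eqLevelSet} by $(-1)^{|k_i|-1}\sqrt R\,(|k_i|-2)!/k_i!$ and let $R\to\infty$. The terms that are not dominant disappear, and \eqref{eqAsym} gives
$$\sum_{j\text{ dominant}}(-1)^{\sigma(j)}\Big(\sqrt{w_{g_j}(L_ix)}+\sqrt{w_{-g_j}(L_ix)}\Big)=0.$$
By homogeneity and continuity, this holds on all of $C$, and hence on a complex open set. The forms $w_g$ are independent coordinates, so their square roots are linearly independent. The coefficient of $\sqrt{w_{g_i}}$ must therefore vanish. Thus there is a dominant $j$ with $\sigma(j)\neq\sigma(i)$ and $g_j=\pm g_i$.

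Step 3 now gives an isomorphism from $U_1$ to $U_2$ that sends $d_1$ to $\pm d_2$. Since $U_2$ is even, we may take the sign to be positive. This contradicts the hypothesis.
\end{proof}

\section{Hidden Symmetries and Polarization Levels}
\label{secMain}

\begin{theorem}
\label{thmChain}
Let $W$ be a regular channel over a finite Abelian group $G$.
\begin{itemize}
\item[(a)] There is a word $s$ such that, for $d,d'\in\Omega$, we have $Z_d(W^s)=Z_{d'}(W^s)$ if and only if $d$ and $d'$ lie in the same orbit of $\Gamma(W)$.
\item[(b)] Every level of $W$ is invariant under $\Gamma(W)$. The orbits of $\Gamma(W)$ in $\Omega$ can be numbered $O_1,\ldots,O_k$ so that the subgroup generated by $O_1\cup\cdots\cup O_j$ is a level of $W$ for every $0\leq j\leq k$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply words $+^{l_1}-,\ldots,+^{l_q}-$ in turn to all the factors $W_i$, choosing each exponent large enough for Lemmas \ref{lemGrow} and \ref{lemTwins}. Each choice involves finitely many conditions, one for each factor and one for each group isomorphism between two of the $G_i$. The resulting channels $U_i$ have full spectra, and every isomorphism from $U_i$ to $U_j$ is an isomorphism from $W_i$ to $W_j$.

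Now append $+^l-^m$, with first $l$ and then $m$ large, and call the whole word $s$. For $d\in G_i$ we have $Z_d(W^s)=Z_d(W_i^s)$. Proposition \ref{propTies} therefore separates all pairs that lie in different orbits. Elements of one orbit have equal parameters for every word. This proves (a).

The Bhattacharyya sum of a product posterior is the product of those of its marginals. So, for every word $s$, if $d$ has at least two non-zero components, then
\begin{equation}
\label{eqComp}
Z_d(W^s)<Z_{d_i}(W^s)\qquad\text{for each non-zero component }d_i\text{ of }d.
\end{equation}
Hence $\{d:Z_d(W^s)>t\}$ generates the same subgroup as its intersection with $\Omega$, which is a union of orbits. By Proposition \ref{propLevels}, all levels are invariant. The same proposition gives the chain when we order the orbits by decreasing $Z_d(W^s)$, with $s$ as in (a).
\end{proof}

The invariance in (b) is essentially the theorem of \cite{Nasser}. The chain is its converse counterpart.

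\begin{theorem}
\label{thmMain}
Let $W$ be a positive channel with $I(W)>0$ that strongly polarizes. If $W$ is even, then $\Gamma(W)$ has an orbit $O$ such that:
\begin{itemize}
\item[(i)] $O$ generates $G$;
\item[(ii)] the characters that maximize $\sum_{d\in O}\psi(d)$ over $\psi\in\widehat G^*$ generate $\widehat G$.
\end{itemize}
Whether or not $W$ is even, $\Gamma(W^-)$ has such an orbit. In particular, if $G$ is not cyclic, then the group in question contains an automorphism that is not multiplication by an integer.
\end{theorem}
\begin{proof}
A non-zero period of $W$ would be a period of every $W^s$. No synthetic channel would then be nearly perfect, so almost all would be nearly useless. This is impossible, because the average of $I(W^s)$ is $I(W)$. Thus $W$ is reduced. The channel $W^-$ is then regular and strongly polarizes, so it suffices to treat regular $W$.

Take $O=O_1$ in Theorem \ref{thmChain}. It generates a non-zero level, which proves (i). Note that $O=-O$, so the sums in (ii) are real.

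Let $V=W^s$, with $s$ as in Theorem \ref{thmChain}(a), and let $z$ be the value of $Z_d(V)$ on $O$. By \eqref{eqComp}, there is $z'<z$ such that $Z_d(V)\leq z'$ for all other $d\neq0$. Put $U=V^{+^l}$ and $v_d=\E_U\sum_xP(x)P(x+d)$, so that $v_d\leq Z_d(V)^n$. For $d\in O\cap G_i$, the number $v_d$ differs by $O(z'^n)$ from the corresponding number for the $i$-th factor. The latter has a common value $v$ on $O$. Hence
$$1-F_\psi(U)=\sum_dv_d(1-\psi(d))=v\sum_{d\in O}(1-\psi(d))+O(z'^n).$$
By \eqref{eqChernoff}, $v\geq z^{n+o(n)}$. So, for large $l$, every maximizer of $F_\psi(U)$ over $\widehat G^*$ is among the characters in (ii).

Let $H\neq G$ be the common kernel of the maximizers of $F_\psi(U)$. As $m\to\infty$, the posteriors of $U^{-^m}$ tend uniformly to the uniform distribution. Parseval's identity then gives
$$1-Z_d(U^{-^m})=\Big(\frac18+o(1)\Big)\sum_\psi|1-\psi(d)|^2F_\psi(U)^N.$$
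For large $m$, the parameters $Z_d(U^{-^m})$ are thus larger on $H$ than off $H$. By Proposition \ref{propLevels}, $H$ is a level, so $H=\{0\}$. This proves (ii).
\end{proof}

\begin{corollary}
\label{corField}
Let $W$ be a regular channel over $\F_Q^r$. Suppose that $\Gamma(W)$ consists of multiplications by scalars, and that these scalars generate $\F_Q$ as a ring. Then the values of $\log|G/H|$ over the levels $H$ of $W$ are exactly $0,\log Q,\ldots,r\log Q$.
\end{corollary}
\begin{proof}
The invariant subgroups are the $\F_Q$-subspaces, and each orbit generates a line. Apply Theorem \ref{thmChain}(b).
\end{proof}

In particular, every positive reduced channel over $\F_2^r$ with no non-trivial hidden symmetry has levels of all $r+1$ possible capacities.

\begin{corollary}
\label{corFactors}
A regular channel strongly polarizes if and only if its indecomposable factors are all isomorphic and strongly polarize.
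\end{corollary}
\begin{proof}
An orbit in $\Omega$ that generates $G$ meets every $G_i$, so strong polarization forces the factors to be isomorphic. When the $t$ factors are isomorphic, $I(W^s)=t\,I(W_1^s)$ for every $s$. Then $W$ strongly polarizes exactly when $W_1$ does.
\end{proof}

\begin{corollary}
\label{corCyclic}
Suppose that $q$ is neither a prime power nor a product of two primes. Then no positive automorphic-symmetric channel over $\Z_q$ with $I(W)>0$ strongly polarizes.\footnote{The automorphisms of $\Z_q$ are the multiplications by units. Automorphic symmetry is thus a real restriction over $\Z_q$, contrary to \cite[Example 3]{Nasser}.}
\end{corollary}
\begin{proof}
Such a channel is even. If it strongly polarizes, then it is regular, and it is indecomposable by Corollary \ref{corFactors}, since the summands of a cyclic group have coprime orders. So $\Gamma(W)$ consists of all automorphisms, and the orbit $O$ of Theorem \ref{thmMain} is the set of units.

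For a character $\psi$ of order $j$, the sum $\sum_{d\in O}\psi(d)$ is a Ramanujan sum. It equals $(-1)^i\varphi(q)/\varphi(j)$ if $j$ is a product of $i$ distinct primes, and it vanishes otherwise \cite[Theorem 272]{HW}. Here $\varphi$ is Euler's totient. Over $j>1$, the maximum is attained only at $j=p_1p_2$, where $p_1,p_2$ are the two smallest prime divisors of $q$. Since $q\neq p_1p_2$, these characters do not generate $\widehat G$. This contradicts (ii).
\end{proof}

The corollary covers the $q$-symmetric channel that outputs each wrong symbol with probability $\epsilon$, for $0<\epsilon<\frac1{q-1}$ and $\epsilon\neq\frac1q$. The smallest alphabet size to which it applies is $12$.

\begin{example}
Let $W$ add noise with a positive non-uniform distribution $P$. The posterior law of $W^-$ is uniform on the shifts of $P*\check P$, so its hidden symmetries are symmetries. If $W$ strongly polarizes, then the automorphisms that preserve the function $\psi\mapsto|a_\psi(P)|$ have an orbit generating $G$. Over $\F_2^r$, the linear parts of the affine maps that preserve $P$ itself have such an orbit.
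\end{example}

\begin{example}
Hidden symmetries cannot be replaced by symmetries. Take distinct $\epsilon_1,\epsilon_2,\epsilon_3\in(0,\frac12)$. Consider the channel over $\F_2^2$ that chooses $(i,j)$ uniformly from $\{(1,2),(2,3),(3,1)\}$, reveals it, and sends the two bits through binary symmetric channels with parameters $\epsilon_i$ and $\epsilon_j$. Its two factors are isomorphic, so it strongly polarizes. Its only symmetry is the identity.
\end{example}

\begin{example}
Positivity cannot be dropped. Let $G=\F_p^2$ with $p\geq5$, and let the channel reveal a random subgroup $L$ together with $X\bmod L$, as for the linear channels of \cite{NT}. Let $L$ be one of five lines, with probabilities $u_1=u_2>u_3>u_4>u_5>0$. This channel is indecomposable. Its symmetries fix three lines, so they are scalars.

The two transforms replace $L$ by the sum or the intersection of two independent copies. They map $u_i$ to $u_i(u_i+2c)$, where $c$ is the current probability of $\{0\}$ or of $G$, respectively. The tie and the order persist, so no line ever has probability above $\frac12$. By (P1), the channel strongly polarizes.
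\end{example}

\section{Discussion}

The conditions of Theorem \ref{thmMain} are not sufficient. Additive noise on $\F_2^2$ with probabilities $0.6,0.1,0.1,0.2$ at $00,10,01,11$ satisfies them with $O=\{10,01\}$. However, $Z_{11}>Z_{10}=Z_{01}$, so $\{00,11\}$ is a level.

We have not shown that the symmetries of $W^-$ in Theorem \ref{thmMain} come from symmetries of $W$ when $W$ is not even. The theorem also gives no obstruction for an indecomposable channel over $\Z_q$ whose only symmetries are $\pm1$. It would be interesting to know whether such channels, for example quantized phase-shift keying in Gaussian noise, can strongly polarize when $q$ is composite.

\end{document}
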